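\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Under Known Poisson Arrivals, Constant Speed Suffices for Online Preemptive Scheduling with Arbitrary Cost Functions on Related Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online preemptive scheduling in which each job reveals, on arrival, its length and a nonnegative nondecreasing cost function of its flow time. Against an adversary, no constant speed augmentation gives a constant competitive ratio, and known guarantees restrict the shape or the curvature of the costs. We show that no such restriction is needed when the jobs form a Poisson process with known intensity. The intensity may vary arbitrarily over time and may overload the system. For every offline policy on a single machine or on related machines, we construct a randomized online policy that, with a (large) absolute constant speed augmentation, gives almost every job type a flow time that is stochastically no larger. Its expected cost is therefore at most that of the offline policy for all cost functions simultaneously. The policy does not migrate jobs, but it may delay their dispatch. On identical machines, speed $1+\epsilon$ suffices if flow times may be stretched by a factor polynomial in $1/\epsilon$. On a single machine, we also obtain a constant-speed policy directly from a deterministic control problem for the mean instance. Finally, we show that a constant competitive ratio requires speed at least $3/2$, and that it is impossible at any constant speed for independent Bernoulli arrivals, or for Poisson arrivals on two unrelated machines with machine-dependent costs.
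\end{abstract}

\section{Introduction}
Many objectives in job scheduling have the form $\sum_j g_j(F_j)$, where $F_j=C_j-r_j$ is the time between the release and the completion of job $j$, and $g_j$ is nonnegative and nondecreasing. Examples include weighted flow time, its higher moments, weighted tardiness, and the weight of jobs that miss their deadlines. Since every job has its own function, the same form also describes a system whose users care about different things.

An online scheduler learns of a job only when it is released. It is commonly compared with an offline scheduler whose machines are slower \cite{KP}. Using an optimal control framework, Etesami \cite{E} obtained a constant competitive ratio at a speed proportional to the curvature $K=1+\sup_{j,t}t g_j''(t)/g_j'(t)$. This quantity is infinite for exponential costs, and it is unbounded over smooth approximations of deadlines and tardiness. Some restriction is unavoidable in the worst case, since no algorithm is $O(1)$-speed $O(1)$-competitive for arbitrary costs \cite{IMP}.

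A controller, however, usually has a model of its input. We ask whether the barrier remains under the standard model, in which jobs arrive according to a known, possibly time-varying, Poisson process. Concentration of the workload does not settle this question. With arbitrary costs, the expected objective can be dominated by arbitrarily rare events, and different jobs can be sensitive to events of very different probabilities and durations. Indeed, we show that the barrier survives when each job appears independently with a known probability.

Our main result is that it disappears for Poisson arrivals. Given any offline policy, an online policy with constant speed augmentation achieves
\[
\PP_z(F>t)\le \PP_z(F^*>t)\qquad\text{for all } t\ge 0
\]
for almost every job type $z$, where $F$ and $F^*$ are the online and offline flow times. The constant does not depend on the costs, the job lengths, the load, the horizon, or the number of machines. Thus knowledge of the future is worth at most a constant factor in speed, for all delay objectives of the above form at once.

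The proof rests on the following feature of Poisson arrivals: if jobs of some kind can arrive, then several of them can arrive together, with a probability that we can bound from below. Hence even an offline policy can give very reliable service only to jobs that are short or rare. We express this as a family of linear constraints. We then show that every allocation of reliability satisfying these constraints can be delivered online, by a priority rule that promotes long jobs gradually.

\subsection{Related Work}
The offline problem with general costs was studied by Bansal and Pruhs \cite{BP}. In the adversarial online setting, highest density first is $(2+\epsilon)$-speed $O(1)$-competitive when all costs are multiples of one function \cite{IMP}. Job-dependent differentiable concave costs admit speed $1+\epsilon$ \cite{ALN}. The curvature bound of \cite{E} holds on a single machine under a monotone substitute condition, and it has an extension to convex costs on unrelated machines. Lower bounds that exclude every constant speed appear in \cite{IMP} and, for matching the optimum in overloaded deadline scheduling, in \cite{Ch}. Our lower bounds use a deadline instance with rapidly growing penalties in the same spirit.

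For stochastic arrivals, the generalized $c\mu$ rule is asymptotically optimal in heavy traffic for convex delay costs \cite{VM}. Outside that limit, recent work gives index heuristics \cite{Li} and an optimal nondecreasing index policy for a special case \cite{Gu}. The closest precursor of our priority rule is the largest weighted delay first discipline of Stolyar and Ramanan \cite{SR}. It optimizes asymptotic decay rates of delay tails for finitely many stationary classes. We also set priorities by target tail exponents, but our guarantee covers every quantile and needs neither stationarity nor stability. Spencer, Sudan and Xu \cite{SSX} showed that, without speed augmentation, future information can have unbounded value in an admission control problem.

We borrow several other ideas. Describing performance by linear constraints follows the achievable region method \cite{CM}, and sampling from the marginals of an offline solution is standard in work on prophet inequalities. The exponents in Section \ref{sec:explicit} are of Cram\'er--Lundberg type. For multiple machines we use the balancing by classes of Avrahami and Azar \cite{AA}, and a grouping of machines similar to that in \cite{IKPS}.

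\subsection{Organization and Contributions}
Section \ref{sec:model} describes the model. In Section \ref{sec:plan}, we introduce \emph{plans}, which form a deterministic relaxation of offline scheduling. In Section \ref{sec:single}, we show that every plan can be executed online, which gives the main result for a single machine (Theorem \ref{thm:single}). We also construct a plan directly from the costs and the intensity (Theorem \ref{thm:explicit}). Section \ref{sec:multi} extends the main result to identical and related machines (Theorem \ref{thm:multi}), and Section \ref{sec:lower} contains the lower bounds (Theorem \ref{thm:lower}). We conclude in Section \ref{sec:conc}. One proof is deferred to the Appendix. Table \ref{tab} summarizes the results. Our constants are large and not optimized, and we make no claim about running time.

\begin{table}[h]
\caption{Online preemptive scheduling with job-dependent costs (new results in bold)}\label{tab}
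\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}\hline
Arrivals & Machines & Costs & Speed & Ratio\\ \hline\hline
Adversarial \cite{ALN} & single & differentiable concave & $1+\epsilon$ & $O(\epsilon^{-2})$\\
Adversarial \cite{E} & single & curvature $K$, monotone substitute & $O(K)$ & $O(1)$\\
Adversarial \cite{IMP} & single & arbitrary & any constant & unbounded\\ \hline
\textbf{Known Poisson} & \textbf{single or related} & \textbf{arbitrary} & $\boldsymbol{O(1)}$ & $\boldsymbol{1}$\\
\textbf{Known Poisson} & \textbf{single} & \textbf{arbitrary} & $\boldsymbol{<3/2}$ & \textbf{unbounded}\\
\textbf{Known Poisson} & \textbf{two unrelated} & \textbf{machine-dependent} & \textbf{any constant} & \textbf{unbounded}\\
\textbf{Known Bernoulli} & \textbf{single} & \textbf{arbitrary} & \textbf{any constant} & \textbf{unbounded}\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation and Preliminary Results}\label{sec:model}
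Job types $z$ range over a standard Borel space. A type determines, measurably, a release time $r_z\ge0$, a length $v_z>0$, and a nondecreasing cost function $g_z:[0,\infty)\to[0,\infty)$ of the flow time. We often omit the subscript. The jobs form a Poisson process on the type space with a finite intensity measure $\mu$ satisfying $\int v\,d\mu<\infty$. Since the release time is part of the type, this covers every multiclass $M_t/G/\cdot$ arrival stream of finite expected work over a finite horizon. Atoms of $\mu$ are allowed.

Until Section \ref{sec:multi} there is one machine. Schedules are preemptive and eventually complete all jobs. Policies are measurable and may be randomized. An \emph{offline policy} sees the whole realization in advance and has unit speed. It may process several jobs at once, at rates $x_j(t)\ge 0$ with $\sum_jx_j(t)\le1$. An \emph{online policy} knows $\mu$, learns the type of a job at its release, and processes one job at a time.

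For a given policy, let $\PP_z$ be the law of the flow time of a job of type $z$. It is defined for $\mu$-almost every $z$ by
\begin{equation}\label{eq:palm}
\E\sum_j \varphi(z_j,F_j)=\int \E_z[\varphi(z,F)]\,\mu(dz)\qquad\text{for all measurable }\varphi\ge0 .
\end{equation}
We use the same notation for other quantities attached to a job.

\begin{definition}
Given two policies with flow times $F$ and $F^*$, we write $F\preceq cF^*$ if, for $\mu$-almost every $z$, we have $\PP_z(F>ct)\le\PP_z(F^*>t)$ for all $t\geq 0$.
\end{definition}

Let $\mathrm{OPT}$ be the infimum of $\E\sum_jg_j(F_j)$ over offline policies. On a single machine it is attained, because in each realization one of the finitely many priority orders is optimal. An online policy is \emph{$s$-speed $c$-competitive} if its expected cost at speed $s$ is at most $c\cdot\mathrm{OPT}$. By \eqref{eq:palm}, the relation $F\preceq F^*$ implies $\E\sum_jg_j(F_j)\le\E\sum_jg_j(F^*_j)$ for every choice of cost functions.

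We use three standard facts about Poisson processes \cite{LP}. First, attaching independent marks to the jobs gives a Poisson process. Second, $\ln\E e^{\sum_j\varphi(z_j)}=\int(e^{\varphi}-1)\,d\mu$ for $\varphi\ge0$. Third (the Mecke equation), under $\PP_z$ the other jobs form a Poisson process with the original intensity.

The following lemma converts speed into shorter flow times.

\begin{lemma}\label{lem:shrink}
If a finite set of jobs has a unit-speed schedule with flow times $F_j$, then for every $\kappa\ge1$ it has a $\kappa$-speed schedule with flow times at most $F_j/\kappa$.
\end{lemma}
\emph{Proof:} If $[r_j,r_j+F_j/\kappa]\subseteq[a,b]$, then $[r_j,r_j+F_j]\subseteq[a,a+\kappa(b-a)]$. The total length of such jobs is therefore at most $\kappa(b-a)$. As this holds for all $a<b$, earliest deadline first meets all deadlines $r_j+F_j/\kappa$ at speed $\kappa$ \cite{Horn}.\done

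\section{A Deterministic Relaxation of Offline Scheduling}\label{sec:plan}
Fix $\delta\in(0,\frac1{25}]$. A \emph{scale} is a number $T=2^i$ with $i\in\mathbb Z$. A \emph{dyadic interval} has the form $[aT,(a+1)T)$, where $T$ is a scale and $a\in\mathbb Z$.

\begin{definition}\label{def:plan}
A \emph{plan} gives each job an independent random mark, whose law depends only on the job's type. The mark consists of an \emph{activation time} $\tau\ge r$ and \emph{exponents} $\gamma(T)\in\{0\}\cup[1,\infty]$, one for each scale and not all zero. We require that $\gamma(T)>0$ only if $\max\{v,\tau-r\}\le T$. In addition, the intensity $\hat\mu$ of the marked jobs must satisfy
\begin{align}
\int v\,\one[\tau\in J]\,d\hat\mu&\le(1+\delta)|J|,\label{eq:P1}\\
\hat\mu\{\tau\in I,\ v\ge\lambda,\ \gamma(T)\ge h\}&\le\frac{21T}{\lambda}\exp\Big(-\frac{h\lambda}{3T}\Big)\label{eq:P2}
\end{align}
for every Borel set $J$, every dyadic interval $I$ of length $T$, and all $\lambda,h>0$.
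\end{definition}

An exponent $\gamma(T)>0$ is a promise to complete the job in time $O(T)$, except with probability $e^{-\gamma(T)}$. Constraint \eqref{eq:P1} is the capacity constraint of the mean instance, while \eqref{eq:P2} limits the strong promises made to long jobs. Both are linear in the law of the marks.

Constraint \eqref{eq:P2} is trivial for $\lambda>T$. For $\lambda\le T$ and $h\le2$ it follows from \eqref{eq:P1}, because $1+\delta\le21e^{-2/3}$. So it needs to be checked only for $\lambda\le T$ and $h>2$. Letting $h\to\infty$ in \eqref{eq:P2} shows that all exponents are finite outside a $\hat\mu$-null set, which we ignore.

Now fix an offline policy with flow times $F^*$, and put $G_z(T)=\PP_z(F^*>T)$. Attach to each job $j$ a random time $\tau_j^*$ with density $x_j(t)/v_j$. We mark a job of type $z$ as follows. Draw a fresh sample of the pair $(F^*,\tau^*)$ from $\PP_z$. With probability $\delta$, draw a second independent sample and keep the one with the smaller first coordinate. Call the resulting pair $(D,\tau)$, and set
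\begin{equation}\label{eq:gamma}
\gamma(T)=1+\ln\frac1{G_z(T)}\ \text{ if } D\le T,\qquad \gamma(T)=0\ \text{ otherwise.}
\end{equation}
The second sample creates a little slack, which will later pay for broken promises.

\begin{lemma}\label{lem:plan}
These marks form a plan.
\end{lemma}
\emph{Proof:} We have $v\le D$ and $r\le\tau\le r+D$, since the same holds for $(F^*,\tau^*)$. Moreover,
\[
\int v\,\PP_z(\tau^*\in J)\,d\mu=\E\sum_j\int_Jx_j(t)\,dt\le|J|.
\]
The expected number of samples is $1+\delta$, so \eqref{eq:P1} follows.

To prove \eqref{eq:P2}, let $\lambda\le T$ and $h>2$. Extend $I$ to the left to an interval $I'$ of length $2T$. Every job counted in \eqref{eq:P2} has its type in
\[
A=\{z:\ r_z\in I',\ v_z\ge\lambda,\ G_z(T)\le e^{1-h}\}.
\]
It suffices to bound $a=\mu(A)$, and we may assume $a>0$. The number $N$ of jobs with type in $A$ is Poisson with mean $a$. Those with $F^*\le T$ are processed within a fixed interval of length $3T$, so there are at most $n=\lfloor3T/\lambda\rfloor\ge3$ of them. By \eqref{eq:palm},
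\[
\E(N-n)^+\le\int_AG_z(T)\,d\mu\le ae^{1-h}.
\]
The left side is at least $a-n$, so $a\le n/(1-e^{-1})\le1.6n$. It is also at least $\PP(N=n+1)=e^{-a}a^{n+1}/(n+1)!$. Since $(n+1)!\le n^n$ for $n\ge3$, we obtain
\[
a\le n\exp\Big(\frac{a+1-h}{n}\Big)\le e^{1.6+1/3}\,n\,e^{-h/n}\le\frac{21T}{\lambda}\exp\Big(-\frac{h\lambda}{3T}\Big).
\]
This proves \eqref{eq:P2}.\done

\section{A Competitive Online Algorithm for a Single Machine}\label{sec:single}
In this section, we show how to execute an arbitrary plan. We use the parameters
\[
\Lambda=\ln\frac1\delta,\qquad B=\frac3\delta,\qquad\eta=\frac{\delta}{72\Lambda},\qquad L=\frac{5\Lambda}{\delta\eta},\qquad\Gamma=2LB^2=\frac{6480\Lambda^2}{\delta^4}.
\]

\subsection{Algorithm Design and Analysis}
We rank promises by $\gamma(T)/\sqrt T$. The square root makes the interference between two scales decay whichever of them is larger, so that the interference can be summed over all scales. For each marked job and each priority level $k\in\mathbb Z$, define
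\begin{equation}\label{eq:S}
S_k=\inf\Big\{\frac{B^kT^{3/2}}{\gamma(T)}:\ \gamma(T)\ge B^k\sqrt T\Big\},\qquad
\tilde S_k=\begin{cases}S_k&\text{if }S_k>B^{-2k},\\0&\text{otherwise,}\end{cases}
\end{equation}
where $\inf\emptyset=\infty$. Roughly, $\tilde S_k$ is the time scale on which the job is promoted to level $k$. The definition gives
\begin{equation}\label{eq:Sprop}
\tilde S_{k+1}\ge B\tilde S_k,\qquad\text{and}\qquad \tilde S_k\le T\ \text{ whenever }\ \gamma(T)\ge B^k\sqrt T .
\end{equation}
Also, $\tilde S_k=0$ for all sufficiently small $k$.

Promoting a long job all at once would block short jobs. We therefore spread its promotion over time. Because the intensity varies over time, spreading uniformly could concentrate work from many scales at the same instant. The next lemma, proved in the Appendix, avoids this.

\begin{lemma}\label{lem:spread}
Let $\nu$ be a finite measure on a space $\Omega$, and let $\tau:\Omega\to\mathbb R$ and $S:\Omega\to[0,\infty)$ be measurable. Suppose that $\nu\{\tau\in J\}\le\rho|J|$ for all Borel sets $J$, and let $B>2$. Then there is a measurable $f:\Omega\times[1,B]\to[0,1]$ with $\int_1^Bf(\omega,u)\,du=1$ such that
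\[
\int\!\!\int_1^B f(\omega,u)\,\one[\tau(\omega)+uS(\omega)\in J]\,du\,d\nu\le\frac{\rho B}{B-2}|J|\qquad\text{for all Borel sets }J.
\]
\end{lemma}

For each $k$, apply Lemma \ref{lem:spread} to $d\nu=v\,d\hat\mu$ on $\{S_k<\infty\}$, with $S=L\tilde S_k$ and $\rho=1+\delta$. Call the resulting function $f_k$. Add to each mark an independent variable $\xi$, uniform on $[0,1)$. From now on $\hat\mu$ includes this variable. For a job with marked type $\omega$, define the level-$k$ \emph{quota} $Q_k$ by
\begin{equation}\label{eq:Q}
\Phi_k(t)=\int_1^B f_k(\omega,u)\one[\tau+uL\tilde S_k\le t]\,du,\quad n_k=\lceil vB^{2k}\rceil,\quad Q_k(t)=\frac{v}{n_k}\big\lfloor n_k\Phi_k(t)+\xi\big\rfloor .
\end{equation}
If $S_k=\infty$, put $Q_k\equiv0$. Otherwise $Q_k$ is a right-continuous step function that rises from $0$ to $v$ during $[\tau+L\tilde S_k,\tau+LB\tilde S_k]$, and its mean over $\xi$ is $v\Phi_k$. By \eqref{eq:Sprop}, $Q_{k+1}(t)>0$ implies $Q_k(t)=v$. In particular, $Q_{k+1}\le Q_k$.

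\begin{algorithm}[H]
\caption{Online Execution of a Plan}\label{alg}
\textbf{Input:} A plan, and jobs revealed at their release times.

\textbf{Output:} A schedule on one machine of speed $1+9\delta$.
\begin{itemize}
\item When job $j$ arrives, draw its mark and form its quotas $Q_{j,k}$ by \eqref{eq:Q}.
\item Let $a_j(t)$ be the work done on job $j$ by time $t$. The \emph{index} of an unfinished job with $\tau_j\le t$ is $\sup\{k:a_j(t)<Q_{j,k}(t)\}$.
\item Among the unfinished jobs with $\tau_j\le t$, process one with the largest index. Break ties by $\xi_j$.
\end{itemize}
\end{algorithm}

In a bounded time interval, each job has only finitely many distinct quota functions. Hence its index changes finitely often, and the schedule is well defined. The main estimate is the following bound on the work promoted to a level.

\begin{lemma}\label{lem:chernoff}
Fix $k$, put $\pi=B^k$, and let $J$ be an interval of length $\ell=L\sigma$ with $\sigma\ge\pi^{-2}$. Let $X_j$ be the sum of the jumps of $Q_{j,k}$ in $J$. Then
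\[
\PP\Big(\sum_jX_j\ge(1+6\delta)\ell\Big)\le\exp(-5\Lambda\pi\sqrt\sigma).
\]
\end{lemma}
\emph{Proof:} Put $\theta=\eta\pi/\sqrt\sigma$ and $H(y)=\hat\mu\{\theta X>y\}$. We first bound $H(y)$ for $y\ge\delta$.

Consider a job with $\theta X>y$. Let $\sigma_i=2^i\sigma$, and choose $i\ge0$ with $\max\{S_k,\sigma\}\in[\sigma_i,2\sigma_i)$. We make three observations.

\emph{(i) The job is long.} If $i\ge1$, then $\tilde S_k=S_k\ge\sigma_i$, and $\Phi_k$ has slope at most $1/(L\sigma_i)$. Hence $X\le2^{-i}v+v/n_k$. This also holds for $i=0$, since $X\le v$. As $\theta v/n_k\le\theta\pi^{-2}\le\eta\le y/2$, we get
\[
v\ge\lambda_i:=\frac{2^iy}{2\theta}.
\]

\emph{(ii) The job is activated near $J$.} Since $X>0$, the time $\tau$ lies in an interval of length $\ell+2LB\sigma_i\le3LB\sigma_i$ that depends only on $J$ and $i$.

\emph{(iii) The job has a large exponent.} Since $S_k<2\sigma_i$, some scale $T$ satisfies both $\gamma(T)\ge\pi\sqrt T$ and $\gamma(T)\ge\pi T^{3/2}/(2\sigma_i)$. Put $R=\max\{T/\sigma_i,\sigma_i/T\}$. Using the first inequality if $T\le\sigma_i$ and the second otherwise, we get
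\[
\gamma(T)\ge h_{i,T}:=\frac{\pi T}{2}\sqrt{\frac{R}{\sigma_i}}.
\]

We now apply \eqref{eq:P2} for each pair $(i,T)$. The interval in (ii) meets at most $(3LB\sigma_i+2T)/T\le4LBR\sigma_i/T$ dyadic intervals of length $T$. Moreover,
\[
\frac{h_{i,T}\lambda_i}{3T}=b\sqrt{2^iR},\qquad\text{where }\ b=\frac{y}{12\eta}=\frac{6\Lambda y}{\delta}\ge4 .
\]
Therefore
\[
H(y)\le\frac{168B\theta\ell}{y}\sum_{i\ge0}\sum_TR\,\exp\big(-b\sqrt{2^iR}\big).
\]
For $u\ge1$ and $b\ge4$ we have $e^{-bu}\le e^{-b}u^{-4}$. The double sum is thus at most $e^{-b}\sum_i4^{-i}\sum_TR^{-1}\le\frac{16}{3}e^{-b}$. Substituting $B=3/\delta$ and using $y\ge\delta$ gives
\begin{equation}\label{eq:H}
H(y)\le2688\,\delta^{-2}\,\theta\ell\,\delta^{6y/\delta}\le2688\,\delta^4\,\theta\ell\,e^{-2(y-\delta)} .
\end{equation}

Since $\delta\le1/25$, inequality \eqref{eq:H} yields
\[
\int_{\theta X>\delta}(e^{\theta X}-1)\,d\hat\mu=(e^\delta-1)H(\delta)+\int_\delta^\infty e^yH(y)\,dy\le2688\,\delta^4(2e^\delta-1)\,\theta\ell\le\delta\theta\ell .
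\]
For the remaining jobs, $e^{\theta X}-1\le(1+\delta)\theta X$. By Lemma \ref{lem:spread} and $B/(B-2)\le1+\delta$, we have $\int X\,d\hat\mu\le(1+\delta)^2\ell$. Hence
\[
\ln\E\,e^{\theta\sum_jX_j}\le\big((1+\delta)^3+\delta\big)\theta\ell\le(1+5\delta)\theta\ell .
\]
Markov's inequality now bounds the probability in the lemma by $e^{-\delta\theta\ell}=\exp(-5\Lambda\pi\sqrt\sigma)$.\done

\begin{lemma}\label{lem:keep}
Under Algorithm \ref{alg}, for almost every marked type $\omega$ and every scale $T$ with $\gamma(T)>0$,
\[
\PP_\omega(F>\Gamma T)\le\delta^{4\gamma(T)} .
\]
\end{lemma}
\emph{Proof:} Tag a job of marked type $\omega$ and write $\gamma=\gamma(T)\ge1$. Let $k$ be the largest integer with $\pi:=B^k\le\gamma/\sqrt T$, and put $\sigma=\gamma^2/\pi^2$. Then $T\le\sigma<B^2T$ and $\sigma\ge\pi^{-2}$. By \eqref{eq:Sprop}, the tagged job has $Q_k=v$ from time $\tau+LBT$ onward. Let
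\[
t_1=\tau+LBT+L\sigma\le r+\Gamma T,\qquad \ell_n=(1+\delta)^nL\sigma .
\]

Consider the backlog $W(t)=\sum_j(Q_{j,k}(t)-a_j(t))^+$. Whenever $W(t)>0$, the job in service has index at least $k$. Quotas are nonincreasing in the level, so this job contributes to $W$. Thus $W$ decreases at rate $1+9\delta$ while it is positive. It increases only at jumps of the level-$k$ quotas, and by no more than those jumps.

Suppose that the tagged job is unfinished at $t_1$. Then $W>0$ on $[t_1-\ell_0,t_1]$. Let $t_0\le t_1-\ell_0$ be the start of this period of positive backlog, so that $W(t_0^-)=0$. Choose $n\ge1$ with $\ell_{n-1}\le t_1-t_0<\ell_n$. The jumps of the level-$k$ quotas in $[t_1-\ell_n,t_1]$ add up to at least
\[
(1+9\delta)(t_1-t_0)\ge\frac{1+9\delta}{1+\delta}\,\ell_n\ge(1+7\delta)\ell_n .
\]
The tagged job contributes at most $v\le T\le\delta\ell_n$. So the other jobs contribute at least $(1+6\delta)\ell_n$.

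The time $t_1$ is determined by $\omega$, and the other jobs form a Poisson process with intensity $\hat\mu$. Lemma \ref{lem:chernoff} and the inequality $(1+\delta)^{n/2}\ge1+n\delta/4$ give
\[
\PP_\omega(F>\Gamma T)\le\sum_{n\ge1}e^{-5\Lambda\gamma(1+\delta)^{n/2}}\le\frac{4\,e^{-5\Lambda\gamma}}{5\Lambda\gamma\delta}\le\delta^{5\gamma-1}\le\delta^{4\gamma}.
\]
This is the claimed bound.\done

We can now prove the main result of this section. Let $s_0$ be the value of $2\Gamma(1+9\delta)$ at $\delta=1/25$. It is an absolute constant smaller than $10^{11}$.

\begin{theorem}\label{thm:single}
Consider a single machine, Poisson arrivals with known intensity, and any offline policy with flow times $F^*$.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,\frac13]$, there is a $(1+\epsilon)$-speed online policy with $F\preceq c_\epsilon F^*$, where $c_\epsilon=O(\epsilon^{-4}\log^2\frac1\epsilon)$ depends only on $\epsilon$.
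\item[(b)] For every $\kappa\ge1$, there is a $\kappa s_0$-speed online policy with $F\preceq F^*/\kappa$.
\end{itemize}
In particular, there is an $s_0$-speed $1$-competitive online policy for arbitrary nonnegative nondecreasing cost functions.
\end{theorem}
\emph{Proof:} Run Algorithm \ref{alg} with the plan of Lemma \ref{lem:plan}. Fix a type $z$ and a scale $T$, and write $G=G_z(T)$. By construction,
\[
\PP_z(D>T)=G-\delta G(1-G),\qquad\PP_z(D\le T)\le2(1-G).
\]
Given a mark with $D\le T$, Lemma \ref{lem:keep} and \eqref{eq:gamma} bound the probability of $F>\Gamma T$ by $\delta^4G^{4\Lambda}\le\delta G/2$. Hence
\[
\PP_z(F>\Gamma T)\le G-\delta G(1-G)+2(1-G)\frac{\delta G}{2}=G_z(T).
\]
For $t>0$, take the scale $T\in[t,2t)$. Then $\PP_z(F>2\Gamma t)\le G_z(T)\le G_z(t)$. Thus $F\preceq2\Gamma F^*$ at speed $1+9\delta$, and $\delta=\epsilon/9$ gives (a).

For (b), let $\delta=1/25$. By Lemma \ref{lem:shrink}, there is an offline policy of speed $2\Gamma\kappa$ with flow times at most $F^*/(2\Gamma\kappa)$. Divide all lengths by $2\Gamma\kappa$, so that this policy has unit speed, and apply the previous paragraph to it.\done

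\begin{example}
Suppose that some classes pay exponential penalties, some pay for tardiness, and others have contracts on their $99.99$th percentile of delay. Take any offline policy that honors the contracts. At speed $s_0$, a single online policy honors them as well, and it increases the expected penalty of no class. If all costs satisfy $g(ct)\le c^Kg(t)$ for $c\ge1$, then part (a) also gives a $(1+\epsilon)$-speed $c_\epsilon^K$-competitive policy.
\end{example}

\begin{remark}
An estimate of the intensity suffices. Suppose that the true intensity $\mu'$ satisfies $\mu\le\mu'\le c\mu$ for a known $\mu$ and a known integer $c$. At speed $c$, an offline policy for $c\mu$ can split the jobs at random into $c$ streams of intensity $\mu$ and serve each optimally. Apply Theorem \ref{thm:single}(b) to this policy. The bound of Lemma \ref{lem:chernoff} remains valid when jobs are removed, so the guarantee for each type also holds under $\mu'$. At speed $cs_0$, the expected cost is thus at most $c\,\mathrm{OPT}(\mu)\le c\,\mathrm{OPT}(\mu')$.
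\end{remark}

\subsection{Determining a Plan from the Cost Functions}\label{sec:explicit}
The plan of Lemma \ref{lem:plan} uses rare-event probabilities of an offline policy. Here we construct a plan from $\mu$ and the costs alone. Let $\delta=1/25$ and $\kappa=2\Gamma$. In this subsection we rescale lengths so that the offline machine has speed $1/\kappa$. Algorithm \ref{alg} is then $s_0$ times faster. Consider the deterministic control problem
\begin{align}\label{eq:fluid}
\min\quad&V(x)=\int\!\!\int_{r_z}^\infty g_z\big(\kappa\max\{t-r_z,v_z\}\big)\frac{x_z(t)}{v_z}\,dt\,\mu(dz)\\
\text{subject to}\quad&\int_{r_z}^\infty x_z(t)\,dt=v_z\ \ \forall z,\qquad\int x_z(t)\,\mu(dz)\le1\ \ \text{for a.e. } t,\qquad x\ge0,\nonumber
\end{align}
where $x_z(t)=0$ for $t<r_z$. Apart from the modified costs, this is the fractional program used in \cite{E}, written for the mean instance.

Given a feasible $x$, draw $\tau$ with density $x_z/v_z$ and put $D=\max\{\tau-r,v\}$. For a dyadic interval $I$ of length $T$ and for $y\ge0$, define the set of marked types
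\[
A(I,y)=\{\tau\in I,\ D\le T,\ g(\kappa T)\ge yv\}.
\]
Let $\theta(I,y)$ be the positive root of
\begin{equation}\label{eq:root}
\int_{A(I,y)}\frac{e^{\theta v}-1}{\theta}\,d\hat\mu=8T,
\end{equation}
with $\theta(I,y)=\infty$ if $A(I,y)$ is null. Otherwise the root exists and is unique, since the left side increases continuously from at most $T$ to infinity. The root is nondecreasing in $y$. Set $\gamma(T)=0$ for $T<D$. For $T\ge D$, let $I$ be the dyadic interval of length $T$ containing $\tau$, and set
\[
\gamma(T)=1+T\,\theta\big(I,g(\kappa T)/v\big).
\]

\begin{theorem}\label{thm:explicit}
We have $\inf_xV(x)\le\mathrm{OPT}$. For every feasible $x$, the marks above form a plan, and the expected cost of Algorithm \ref{alg} with this plan is at most $V(x)+10^{-5}\,\mathrm{OPT}$.
\end{theorem}
\emph{Proof:} Let $F^*$ denote the optimal offline flow times. Lemma \ref{lem:shrink} gives a unit-speed offline policy with flow times at most $F^*/\kappa$. Its mean rates are feasible for \eqref{eq:fluid}. It processes a job at time $t$ only if $\kappa\max\{t-r,v\}\le F^*$, which proves the first claim.

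Constraint \eqref{eq:P1} holds with $1$ in place of $1+\delta$. For \eqref{eq:P2}, let $\lambda\le T$, $h>2$, and $\theta=(h-1)/T$. The jobs counted there lie in the union of the nested sets $A(I,y)$ with $\theta(I,y)\ge\theta$. By monotone convergence, the integral of $e^{\theta v}-1$ over this union is at most $8\theta T$. The left side of \eqref{eq:P2} is therefore at most
\[
\frac{8\theta T}{e^{\theta\lambda}-1}\le\frac{8T}{\lambda}e^{-\theta\lambda/2}\le\frac{8\sqrt e\,T}{\lambda}e^{-h\lambda/(2T)},
\]
which proves \eqref{eq:P2}.

To bound the cost, fix $y>0$. Let $Y_I$ be the total length of the jobs in $A(I,y)$, and call $I$ \emph{overloaded} if $Y_I\ge4T$. We claim that
\begin{equation}\label{eq:tilt}
\PP(I\text{ is overloaded})\ge\tfrac12e^{-12T\theta(I,y)} .
\end{equation}
We may assume that $\theta(I,y)$ is finite. Since $ve^{\theta v}\ge(e^{\theta v}-1)/\theta$, there is $\theta'\in(0,\theta(I,y)]$ with $\int_{A(I,y)}ve^{\theta'v}d\hat\mu=8T$. Let $\PP'$ be the Poisson law with intensity $e^{\theta'v}\hat\mu$ on $A(I,y)$. Under $\PP'$, the variable $Y_I$ has mean $8T$ and variance at most $8T^2$. Chebyshev's inequality gives $\PP'(4T\le Y_I\le12T)\ge\frac12$. Since $d\PP/d\PP'=e^{-\theta'Y_I}\,\E e^{\theta'Y_I}\ge e^{-\theta'Y_I}$, the claim follows.

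Let $U_y$ be the union of the overloaded intervals. Their lengths are bounded in each realization, so $U_y$ is the disjoint union of the maximal ones. The jobs in $A(I,y)$ are released within an interval of length $2T$. Those with $F^*\le\kappa T$ thus have total length at most $(2+\kappa)T/\kappa\le2T$, and all the others satisfy $g(F^*)\ge yv$. Summing over the maximal overloaded intervals gives
\begin{equation}\label{eq:U}
2|U_y|\le\sum_jv_j\one[g_j(F_j^*)\ge yv_j],\qquad\text{and hence}\qquad2\int_0^\infty\E|U_y|\,dy\le\mathrm{OPT}.
\end{equation}

On the other hand, the online cost of a job satisfies
\begin{equation}\label{eq:layer}
g(F)\le g(\kappa D)+v\int_0^\infty\one[g(\kappa D)<yv\le g(F)]\,dy .
\end{equation}
The first term has expected total $V(x)$. For the second, fix $y$ and a marked type $\omega$ with $g(\kappa D)<yv$. Let $T\ge D$ be the least scale with $g(\kappa T)\ge yv$; if there is none, the indicator vanishes. Then $g(\kappa T/2)<yv$, so $g(F)\ge yv$ implies $F>\Gamma T$. Also $\gamma(T)\ge1+T\theta(I,y)$, where $I\ni\tau$ has length $T$. Lemma \ref{lem:keep}, the bound $4\Lambda\ge12$, and \eqref{eq:tilt} give
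\[
\PP_\omega(g(F)\ge yv)\le\delta^4e^{-12T\theta(I,y)}\le2\delta^4\,\PP(\tau\in U_y),
\]
where $\tau$ is fixed and only $U_y$ is random. Multiply by $v$ and integrate with respect to $\hat\mu$. By the capacity constraint in \eqref{eq:fluid}, the result is at most $2\delta^4\,\E|U_y|$. By \eqref{eq:U}, the second term of \eqref{eq:layer} has expected total at most $\delta^4\,\mathrm{OPT}\le10^{-5}\,\mathrm{OPT}$.\done

\section{A Competitive Online Algorithm for Multiple Machines}\label{sec:multi}
We now consider $m$ related machines with speeds $u_1\ge\dots\ge u_m>0$. They are \emph{identical} if all speeds equal $1$. The offline policy may migrate jobs, but it processes a job on at most one machine at a time. An $s$-speed online policy has speeds $su_i$. It processes each job on a single machine, which it need not choose at the release time.

Our policies simulate a fast single machine and dispatch each job after it has finished in the simulation. The next lemma holds for every realization.

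\begin{lemma}\label{lem:dispatch}
Let $\beta\in(0,1]$. Suppose that a simulated machine of speed $\Sigma$ completes the jobs with flow times $F'_j$. Consider a group of real machines, each of speed at least $u$, with total speed at least $(1+\beta)\Sigma$. Let $\Delta_j$ be the least scale with $\Delta_j\ge\max\{F'_j,v_j/u\}$. If any subset of the jobs is handed to the group, job $j$ at time $r_j+\Delta_j$, then the group can complete each of them online, without migration, with flow time at most $10\Delta_j/\beta$.
\end{lemma}
\emph{Proof:} Call $\Delta_j$ the class of job $j$. Dispatch each job to the machine that has so far received the least processing time from its class. Every machine gives preemptive priority to smaller classes.

A job of class $\Delta$ takes time at most $\Delta$ on any machine. Hence the processing times that the machines have received from this class always differ by at most $\Delta$. Their speed-weighted average is the total dispatched length of the class divided by the total speed. During any interval, a machine therefore receives at most $2\Delta$ more than the increase in this average.

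The jobs of class at most $\Delta$ that are dispatched during an interval of length $b$ were simulated within an interval of length $b+\Delta$. Their total length is at most $\Sigma(b+\Delta)$. Summing over these classes, each machine receives processing time at most $(b+\Delta)/(1+\beta)+4\Delta$ from them.

Now consider a job $j$ of class $\Delta$. Let $b$ be the length of the maximal interval ending at $C_j$ during which its machine works on classes at most $\Delta$. All that work, including job $j$, was dispatched in this interval. So $b\le(b+\Delta)/(1+\beta)+4\Delta$, which gives $b\le9\Delta/\beta$. Finally, $F_j\le\Delta+b$.\done

\begin{theorem}\label{thm:multi}
Consider Poisson arrivals with known intensity, and any offline policy with flow times $F^*$.
\begin{itemize}
\item[(a)] On identical machines, for every $\epsilon\in(0,\frac13]$, there is a $(1+\epsilon)$-speed nonmigratory online policy with $F\preceq c'_\epsilon F^*$, where $c'_\epsilon=O(\epsilon^{-5}\log^2\frac1\epsilon)$ depends only on $\epsilon$.
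\item[(b)] On related machines, there is a $480s_0$-speed nonmigratory online policy with $F\preceq F^*$.
\end{itemize}
\end{theorem}
\emph{Proof:} (a) Let $\delta=\epsilon/11$. The offline schedule is also feasible on one machine of speed $m$. By the proof of Theorem \ref{thm:single}, a simulated machine of speed $(1+9\delta)m$ achieves $F'\preceq2\Gamma F^*$ online. Since $v$ is determined by the type and $F^*\ge v$, also $\max\{F',v\}\preceq2\Gamma F^*$. As $(1+\delta)(1+9\delta)\le1+\epsilon$, Lemma \ref{lem:dispatch} applies with $u=1$ and $\beta=\delta$. It gives $F\le(20/\delta)\max\{F',v\}$.

(b) We divide the machines into consecutive groups. Let $\mathcal M_0=\{1\}$. Let $\mathcal M_{h+1}$ be the shortest run of subsequent machines whose total speed is at least that of $\mathcal M_0\cup\dots\cup\mathcal M_h$. Stop when no such run exists, and let $\mathcal M_q$ be the last group. Write $\Sigma_h$ for the total speed of $\mathcal M_h$ and $w_h$ for its smallest speed. Put $w_{q+1}=0$ and $v/0=\infty$.

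With $P_h=\Sigma_0+\dots+\Sigma_h$, the construction gives $P_h\le2\Sigma_h$ and $\Sigma_{h+1}\le2P_h$. The ungrouped machines have total speed less than $P_q$. For every $h\le q$, the machines faster than $w_{h+1}$ therefore have total speed at most $3P_h\le6\Sigma_h$.

A job with $F^*\le v/(2w_{h+1})$ receives at least half of its offline processing from these machines. So one machine of speed $12\Sigma_h$ can complete all such jobs by their offline completion times, and the remaining jobs afterward. Apply Theorem \ref{thm:single}(b) with $\kappa=20$ to this offline policy. We obtain an online simulation of speed $240s_0\Sigma_h$ whose flow times $F'_h$ satisfy
\begin{equation}\label{eq:group}
\PP_z(20F'_h>t)\le\PP_z(F^*>t)\qquad\text{for all } t\le v/(2w_{h+1}).
\end{equation}

Run all $q+1$ simulations on all jobs. Use Lemma \ref{lem:dispatch} for each group, with $\beta=1$ and $u=480s_0w_h$, and let $\Delta_{j,h}$ be the class of job $j$ in group $h$. Hand job $j$ to a group that minimizes $\Delta_{j,h}$. Such a group is known at time $r_j+\min_h\Delta_{j,h}$, so the policy is online. The lemma gives
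\[
F\le\max\{20F'_h,\ v/(24s_0w_h)\}\qquad\text{for every }h .
\]
If $t\ge v/(2w_0)$, choose $h$ with $v/(2w_h)\le t\le v/(2w_{h+1})$. Then $F>t$ implies $20F'_h>t$, and \eqref{eq:group} applies. If $t<v/(2w_0)$, then $\PP_z(F^*>t)=1$.\done

\section{Lower Bounds}\label{sec:lower}
In this section, we show that the speed cannot be close to $1$, that independence alone cannot replace the Poisson assumption, and that the result fails for the unrelated machines of \cite{E} once the costs are arbitrary. In that model, both the length and the cost function of a job depend on its machine, and jobs do not migrate.

\begin{theorem}\label{thm:lower}
In each of the following settings, and for every $c$, there is a known arrival distribution for which no randomized online policy is $s$-speed $c$-competitive:
\begin{itemize}
\item[(a)] any $s\ge1$, one machine, and jobs that each appear independently with a given probability;
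\item[(b)] any $s\ge1$, two unrelated machines with machine-dependent costs, and Poisson arrivals;
\item[(c)] any $s\in[1,\frac32)$, one machine, and Poisson arrivals.
\end{itemize}
\end{theorem}
\emph{Proof:} Parts (a) and (b) share a construction. Fix an integer $h>2s$. List the $n=2^h-1$ dyadic subintervals $I_1,\dots,I_n$ of $[0,1)$ of length at least $2^{1-h}$, in nondecreasing order of left endpoint. Let $\zeta=2^{-h}/n$. Type $j$ has length $|I_j|/2$, release time $r_j=\min I_j+j\zeta\in I_j$, and deadline $d_j=\sup I_j$. The total length is $h/2>s$, so one machine of speed $s$ cannot meet all $n$ deadlines.

For each $i$, however, the types $j\le i$ with $d_j>r_i$ can all be completed on time at unit speed. Their intervals contain $r_i$ and so are nested. Give priority to shorter intervals. Then job $j$ and the jobs ahead of it have total length at most $|I_j|-2^{-h}\le d_j-r_j$.

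For $\varepsilon\in(0,1/n)$, define $P_0=1$, $q_j=\varepsilon P_{j-1}$, and $P_j=q_jP_{j-1}$. Let $\ell(j)=\max\{i:r_i<d_j\}$. A job of type $j$ costs $1/P_{\ell(j)}$ if it is late, and nothing otherwise.

(a) Let job $j$ appear with probability $q_j$. If $i$ is the last job to appear, the offline policy completes on time all jobs with $d_j>r_i$. The others have $\ell(j)\le i-1$. Hence $\mathrm{OPT}\le\sum_iq_in/P_{i-1}=n^2\varepsilon$.

Let $a_j$ be the probability that the online policy is late on job $j$ when all jobs appear, so that $\sum_ja_j\ge1$. This event does not depend on arrivals of types after $\ell(j)$. The first $\ell(j)$ jobs all appear with probability $P_{\ell(j)}$, so the expected online cost is at least $\sum_ja_j\ge1$. Now let $\varepsilon\to0$.

(b) Let the number of jobs of type $j$ be Poisson with mean $q_j$. Machine $1$ is as above. On machine $2$, every job has length $\zeta'$. There a job of type $j$ costs $1/P_j$ if it is completed by $r_j+\zeta$, and $1/P_n$ otherwise.

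The offline policy treats one job of each arriving type as in (a) and sends the duplicates to machine $2$. The expected number of duplicates of type $j$ is at most $q_j^2$, and $q_j^2/P_j=\varepsilon$. The expected extra cost of duplicates that miss $r_j+\zeta$ vanishes as $\zeta'\to0$, by dominated convergence. Thus $\mathrm{OPT}\le(n^2+n+1)\varepsilon$ for small $\zeta'$.

When every type arrives exactly once, some job $j$ is not completed on time on machine $1$ by the online policy. There are two cases. The job may be completed on machine $2$ by $r_j+\zeta$; this event depends on no type after $j$ and costs $1/P_j$. Otherwise it misses both of its deadlines; this event depends on no type after $\ell(j)$ and costs at least $1/P_{\ell(j)}$. Since $\sum_jq_j\le1$, the first $i$ types all arrive exactly once with probability at least $P_i/e$. As in (a), the expected online cost is at least $1/e$.

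(c) Let $\alpha=(3-2s)/6$ and $q\in(0,1)$. Types $1$ and $2$ are released at time $0$, have a small length $\zeta$, and each have mean number $(1-\alpha)/\zeta$. Their deadlines are $1$ and $2$, and their lateness penalties are $\zeta$ and $\zeta/q$. Type $3$ has release time $1$, length $1$, deadline $2$, penalty $1/q$, and mean number $q$.

As $\zeta\to0$, with probability tending to $1$, types $1$ and $2$ each have total length in $[1-2\alpha,1]$. The complementary event contributes $o(1)$ to the expected cost, because the sum of all penalties has bounded second moment. On the likely event, the offline policy pays nothing unless type $3$ arrives. In that case it gives up type $1$ and any duplicates of type $3$. Hence $\mathrm{OPT}\le2q+o(1)$.

On the same event, consider the online policy at time $1$. If the late jobs of type $1$ have total length at least $\alpha$, it pays at least $\alpha$. Otherwise it has spent at least $1-3\alpha$ units of work on type $1$. This leaves at most $2s-1+3\alpha=2-3\alpha$ units for the other types by time $2$. With probability at least $q/2$, type $3$ then arrives, and these types need at least $2-2\alpha$ units. The resulting penalty is at least $\alpha/q$. The expected online cost is thus at least $\alpha/2-o(1)$. Let $\zeta\to0$ and then $q\to0$.\done

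\section{Conclusions and Future Directions}\label{sec:conc}
We showed that, under known Poisson arrivals, constant speed augmentation lets an online preemptive policy match the flow time distribution of almost every job type under any offline policy, on one machine or on related machines. The curvature of the costs plays no role in this setting. The proof reduces the stochastic problem to two families of deterministic linear constraints.

Several questions remain. The least speed that gives a constant competitive ratio on one machine lies between $3/2$ and $s_0$, and we expect it to be much closer to the former. We do not know whether Theorem \ref{thm:multi} holds with immediate dispatch. It would also be useful to handle job lengths that are known only in distribution, and to replace knowledge of the intensity by a few sample paths.

\section*{Appendix}
\emph{Proof of Lemma \ref{lem:spread}:} We use two classical results.
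\begin{itemize}
\item The one-sided maximal inequality of F.~Riesz \cite{Riesz}: for a set $U\subseteq\mathbb R$ of finite measure and $\alpha>0$, the set of $t$ such that $|U\cap[t,b]|>\alpha(b-t)$ for some $b>t$ has measure at most $|U|/\alpha$.
\item The minimax theorem \cite{Fan}: let $\mathcal K$ be compact, Hausdorff and convex, and let $\mathcal W$ be convex. If $\Psi:\mathcal K\times\mathcal W\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal W}\Psi=\sup_{\mathcal W}\min_{\mathcal K}\Psi$.
\end{itemize}

Let $\mathcal K$ be the set of $f\in L^2(\nu\otimes du)$ with $0\le f\le1$ and $\int_1^Bf(\omega,u)\,du=1$ for almost every $\omega$. It is nonempty, convex, closed and bounded, and hence weakly compact. Let $\mathcal W$ be the set of nonnegative continuous functions on $\mathbb R$ with compact support. Put $\alpha=(B-2)/B$ and
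\[
\Psi(f,w)=\int\!\!\int_1^Bf(\omega,u)\,w(\tau+uS)\,du\,d\nu-\frac\rho\alpha\int w(t)\,dt .
\]

Fix $w\in\mathcal W$. Let $q(\omega)$ be the least $y$ for which $\{u\in[1,B]:w(\tau+uS)\le y\}$ has measure at least $1$. Let $f(\omega,\cdot)$ be the uniform density on this set for $y=q(\omega)$. Then $f\in\mathcal K$, and the first term of $\Psi(f,w)$ is at most $\int q\,d\nu$.

Suppose that $q(\omega)>y\ge0$, and let $U=\{w>y\}$. Then $\tau+uS\in U$ for a set of $u\in[1,B]$ of measure greater than $B-2$. If $S>0$, the set $U$ occupies more than an $\alpha$ fraction of $[\tau,\tau+BS]$. If $S=0$, the open set $U$ contains an interval starting at $\tau$. In both cases $\tau$ belongs to the set in the maximal inequality, so $\nu\{q>y\}\le\frac\rho\alpha|\{w>y\}|$. Integrating over $y$ gives $\Psi(f,w)\le0$.

By the minimax theorem, a single $f\in\mathcal K$ satisfies $\Psi(f,w)\le0$ for all $w\in\mathcal W$. This is the required inequality between measures. On the exceptional null set of $\omega$, we take $f(\omega,\cdot)=\one_{[1,2]}$.\done

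\end{document}
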